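\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rk}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{One dimensional strong Markov martingales with given marginals\\ and nearly minimal variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
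We consider a weakly continuous family $(\mu_t)_{t\in[0,1]}$ of laws on the real line which is nondecreasing in the convex order. We prove that it is the family of marginals of a strong Markov martingale with integrable variation if and only if its length $L$ for the Wasserstein distance $W_1$ is finite. For each $\eps>0$, the expected variation can be made at most $2L+\eps$, and the factor $2$ cannot be improved. When the second moments are finite, the same martingale has the least possible expected continuous quadratic variation, which we compute from the marginals. For every $p\in(1,2)$, it is then purely discontinuous with jumps that are $p$-summable in mean, as soon as some martingale with these marginals is. The strong Markov property comes from a general mimicking theorem. Every real martingale which is continuous in probability can be replaced by a strong Markov martingale with the same marginals, the same averaged continuous quadratic variation and, up to an arbitrarily small error, the same averaged jumps.
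\end{abstract}

\section{Introduction}

Let $\mathcal P_p(\R)$ be the set of probability measures on $\R$ with a finite moment of order $p$. For $\nu\in\mathcal P_1(\R)$, we write $C_\nu(z)=\int(x-z)^+\,\nu(dx)$. Two such measures with the same mean are in the convex order, $\nu\le_{cx}\nu'$, iff $C_\nu\le C_{\nu'}$. Their Wasserstein distance is $W_1(\nu,\nu')=\int|C_{\nu'}'-C_\nu'|\,dz$. A \emph{continuous peacock} is a weakly continuous family $\mu=(\mu_t)_{t\in[0,1]}$ in $\mathcal P_1(\R)$ which is nondecreasing for $\le_{cx}$ (see \cite{HPRY}). By uniform integrability, it is also continuous for $W_1$. We denote by $\M(\mu)$ the class of c\`adl\`ag martingales $X$, on any filtered probability space, such that $X_t\sim\mu_t$ for all $t$. Kellerer \cite{Kellerer} proved that this class contains a Markov process.

Jourdain and Margheriti \cite{JM} showed that any $\nu\le_{cx}\nu'$ are the laws of a martingale $(M_0,M_1)$ such that
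\begin{equation}\label{JM}
\E|M_1-M_0|\le2W_1(\nu,\nu').
\end{equation}
They also showed that no such inequality holds for the Wasserstein distances of higher index; see \cite{JM2} for a substitute. Inequality \eqref{JM} says how little a martingale may move between two dates. We study the same question for whole paths. When do the marginals allow a finite variation? When do they force a Brownian component, and of what size? Is anything lost by asking for the strong Markov property?

Two functionals of the peacock give the answer. Let $\pi=\{0=t_0<\dots<t_N=1\}$ range over the subdivisions of $[0,1]$. For a locally integrable function $D\ge0$ and $\delta>0$, let
\[
D^\delta(z)=\essinf_{|y-z|<\delta/2}D(y),\qquad h_\delta(D)=\int_\R(D-D^\delta)(z)\,dz.
\]
We set
\[
L=\sup_\pi\sum_{i}W_1(\mu_{t_{i-1}},\mu_{t_i}),\qquad H(\delta)=\sup_\pi\sum_ih_\delta\big(C_{\mu_{t_i}}-C_{\mu_{t_{i-1}}}\big).
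\]
For a martingale $X$, let $V(X)$ be the total variation of its path and $X^c$ its continuous local martingale part. We measure its activity at scale $\delta$ by
\[
A_X(\delta)=\E\Big[\frac12\langle X^c\rangle_1+\sum_{0<t\le1}\phi_\delta(\Delta X_t)\Big],\qquad\text{where }\phi_\delta(x)=\int_0^{|x|}(r\wedge\delta)\,dr.
\]
All these quantities may be infinite. Our main result, Theorem \ref{main}, holds for every continuous peacock. Each $X\in\M(\mu)$ satisfies $\E[V(X)]\ge L$ and $A_X\ge H$. Conversely, for each $\eps>0$, there is a \emph{strong Markov} martingale $Y\in\M(\mu)$ such that
\begin{equation}\label{introMain}
\E[V(Y)]\le2L+\eps\qquad\text{and}\qquad\forall\delta>0,\quad A_Y(\delta)\le H(4\delta)+\eps\delta.
\end{equation}
In particular, if the peacock is fitted by any process with integrable variation, then it is fitted by a strong Markov martingale with integrable variation. When $\mu_1\in\mathcal P_2(\R)$, we obtain the exact formula
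\begin{equation}\label{introBrown}
\min_{X\in\M(\mu)}\E[\langle X^c\rangle_1]=2H(0+),
\end{equation}
and a necessary and sufficient condition for the existence of a purely discontinuous $X\in\M(\mu)$ with $\E\sum|\Delta X_t|^p<\infty$, where $1<p<2$. Suppose in addition that $\partial_tC_{\mu_t}(z)$, the numerator in Dupire's formula \cite{Dupire}, is an integrable function. Then \eqref{introBrown} shows that a Brownian component can be avoided iff, for almost every $t$, this function agrees almost everywhere with a lower semicontinuous function of $z$. Some peacocks with positive densities, smooth in space, are fitted by continuous martingales only (Example \ref{ex}).

Martingales with jumps and prescribed marginals were built by Madan and Yor \cite{MY} and by Henry-Labord\`ere, Tan and Touzi \cite{HTT}, under regularity and shape conditions. The closest work is that of Hobson \cite{Hobson}. He constructs pure jump Markov martingales when $t\mapsto\mu_t$ has a derivative in the sense of measures whose negative part has a bounded density with respect to $\mu_t$. Under a further dispersion assumption, he finds the one with least expected variation. His conditions exclude, for instance, atoms which move. For a general continuous peacock, Lowther \cite{Lowther} constructs a strong Markov martingale, but it is continuous whenever the marginals have full support, so it cannot serve for \eqref{introMain}. Without the martingale constraint, a Markov counterpart of the quantile process is due to Boubel and Juillet \cite{BJ}.

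If no Markov property is required, the bound $\E[V(X)]\le2L$ follows from \eqref{JM} by concatenation and compactness. The difficulty is that the Markov property is not preserved by weak limits. The strong one is more demanding still: there are several continuous Markov martingales with Brownian marginals, but only one is strong Markov \cite{BLPS,Lowther}. We deal with this through our second result, Theorem \ref{mimic}. It replaces \emph{any} $X\in\M(\mu)$ by a strong Markov element of $\M(\mu)$ with the same averaged continuous quadratic variation and almost the same averaged jumps. This is a statement of the type initiated by Gy\"ongy \cite{Gyongy}. The mimicking processes of Brunick and Shreve \cite{BS} and Larsson and Long \cite{LL} have exactly the projected characteristics, but are not guaranteed to be Markov. Bentata and Cont \cite{BC} obtain the Markov property under continuity and nondegeneracy assumptions; see also \cite{BCR} for a potential theoretic approach to Fokker--Planck equations. Our theorem is limited to real martingales and allows an error $\eps$ in the jumps. On the other hand, it assumes only continuity in probability. We do not know whether $\eps$ can be removed.

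Section \ref{sec:chains} contains the main idea, in the setting of Markov chains on a finite set. Kellerer passes to the limit by means of kernels which preserve Lipschitz functions. We instead force countably many solutions of the backward equation to be H\"older continuous with exponent $1/2$. Whenever a pair of states is about to violate this bound, we split the jumps which start from one of them and pass over the other. This leaves the marginals unchanged. The variation that it adds is controlled by the quadratic variation of the solutions along the chain, divided by the square of the H\"older constant, and is therefore as small as we wish. Propagating a modulus of continuity by examining an extremal pair is a classical device for parabolic equations, see for instance \cite{KNV}. Here the equation itself is adjusted so that the device applies.

In Section \ref{sec:mimic} we pass to the limit and prove the mimicking theorem. Section \ref{sec:main} proves \eqref{introMain} and its consequences. Some standard lemmas are gathered in Section \ref{sec:app}.

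Throughout, martingales in continuous time are real, c\`adl\`ag and indexed by $[0,1]$. We say that $Y$ is \emph{strong Markov} if, for every bounded measurable functional $\Psi$ on the space of c\`adl\`ag paths, there is a Borel function $f$ such that
\begin{equation}\label{defSM}
\E[\Psi(Y_{\sigma\vee\cdot})\mid\F_\sigma]=f(\sigma,Y_\sigma)
\end{equation}
for all $[0,1]$-valued stopping times $\sigma$ of the usual augmentation $(\F_t)$ of the filtration of $Y$. Given a subdivision $\pi$, we write $|\pi|$ for its mesh, $\underline t$ for its last point strictly before $t$ and $\overline t$ for its first point strictly after $t$. We write $\nu(f)=\int f\,d\nu$, and we set $\psi(z)=\sqrt{1+z^2}$ and $\chi=\psi'$.

\section{Martingale chains on a finite set}\label{sec:chains}

\subsection{Definition}\label{sec:def}

Let $S\subset\R$ be finite. A \emph{triple} is an element $\tau=(a,x,b)$ of $S^3$ with $a<x<b$. Its \emph{apex} is $x_\tau=x$, its \emph{base} is $\ell_\tau=b-a$, and its \emph{legs} are the pairs $\{a,x\}$ and $\{x,b\}$. Let $\Lambda_\tau$ be the function which vanishes outside $(a,b)$, equals $1$ at $x$, and is affine on $[a,x]$ and on $[x,b]$. We set
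\[
\tau f=\frac{f(a)-f(x)}{x-a}+\frac{f(b)-f(x)}{b-x}.
\]
Then $\tau f=\int f''\Lambda_\tau\,dz$ if $f$ has a locally Lipschitz derivative, and $\tau f=\Lambda_\tau(z)$ for $f=(\cdot-z)^+$. A \emph{weight} is a nonnegative function $w$ on the set of triples. We write $|w|=\sum_\tau w(\tau)$ and $\Lambda_w=\sum_\tau w(\tau)\Lambda_\tau$.

A \emph{scheme} $(S,\rho,w)$ consists of probability measures $(\rho_t)_{t\in[0,1]}$ on $S$, each charging every point, and a bounded measurable family of weights $(w_t)_{t\in[0,1]}$, such that
\begin{equation}\label{scheme}
C_{\rho_t}=C_{\rho_0}+\int_0^t\Lambda_{w_s}\,ds.
\end{equation}
The \emph{chain} of the scheme is the Markov chain $Z$ with initial law $\rho_0$ and generator
\begin{equation}\label{gen}
G_tf(x)=\frac1{\rho_t(x)}\sum_{\tau:\,x_\tau=x}w_t(\tau)\,\tau f.
\end{equation}
Its rates are bounded and \eqref{scheme} is its forward equation, so $Z_t\sim\rho_t$. It is a martingale because $\tau f=0$ for affine $f$. Since $\tau(|\cdot-x_\tau|)=2$,
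\begin{equation}\label{varChain}
\E[V(Z)]=2\int_0^1|w_t|\,dt.
\end{equation}
Let
\begin{equation}\label{xi}
\xi(dt,dz)=\frac1{\rho_t(Z_t)}\sum_{\tau:\,x_\tau=Z_t}w_t(\tau)\Lambda_\tau(z)\,dz\,dt.
\end{equation}
Dynkin's formula says that $f(Z_t)-\int_{[0,t]\times\R}f''(z)\,\xi(ds,dz)$ is a martingale when $f'$ is locally Lipschitz.

We will use the following construction twice. Let $\nu_0,\dots,\nu_n$ be probability measures on $S$, and let $w^{(1)},\dots,w^{(n)}$ be weights with $\Lambda_{w^{(k)}}=C_{\nu_k}-C_{\nu_{k-1}}$. Let $(\bar\nu_t)$ be the piecewise affine curve of measures with $\bar\nu_{k/n}=\nu_k$, let $\upsilon$ be the uniform law on $S$, and let $\alpha=1/(n(2+\operatorname{diam}S))$. The \emph{interpolated scheme} is given by
\[
\rho_t=(1-\alpha)\bar\nu_t+\alpha\upsilon,\qquad w_t=(1-\alpha)\,n\,w^{(k)}\quad\text{for }\tfrac{k-1}n<t\le\tfrac kn.
\]
It satisfies $W_1(\rho_t,\bar\nu_t)\le1/n$ for all $t$.

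\subsection{Regularisation of the transition kernels}

\begin{prop}\label{reg}
Let $(S,\rho,w)$ be a scheme such that $t\mapsto w_t$ is piecewise constant. For $j$ in a finite set, let $\pi_j=\{t^j_i\}$ be a subdivision, let $\lambda_j>0$, and let $\varphi_j:S\to\R$ satisfy $|\varphi_j(x)-\varphi_j(y)|^2\le\lambda_j|x-y|$. Then there are weights $r_t\le w_t$ and $e_t$ such that $(S,\rho,w-r+e)$ is a scheme whose chain $Z$ has the following properties.
\begin{enumerate}[(i)]
\item For $t<1$, let $f_j(t,x)=\E[\varphi_j(Z_{\overline t})\mid Z_t=x]$, where $\overline t$ refers to $\pi_j$. Then
\[
\forall x,y\in S,\quad|f_j(t,x)-f_j(t,y)|^2\le2\lambda_j|x-y|.
\]
\item We have
\[
\int_0^1|r_t|\,dt\le\int_0^1|e_t|\,dt\le\sum_j\frac1{\lambda_j}\sum_i\E\Big[\big(\varphi_j(Z_{t^j_i})-\varphi_j(Z_{t^j_{i-1}})\big)^2\Big].
\]
\end{enumerate}
\end{prop}

The proof uses a splitting lemma. Given a set $\mathcal E$ of pairs of distinct points of $S$, we call a triple $(a,x,b)$ \emph{admissible} if there is no $z\in(a,b)$ with $\{x,z\}\in\mathcal E$.

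\begin{lemma}\label{split}
For every weight $w$ and every $\mathcal E$, there are weights $r\le w$ and $e$ such that $\Lambda_r=\Lambda_e$, $|r|\le|e|$, every triple charged by $w-r+e$ is admissible, and every triple charged by $e$ has a leg in $\mathcal E$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{split}]
Let $(a,x,b)$ be a triple which is not admissible. By symmetry, we may suppose that $\{x,z\}\in\mathcal E$ with $x<z<b$. Comparing the values at $a,x,z,b$, we find
\[
\Lambda_{(a,x,b)}=\Lambda_{(a,x,z)}+\frac{b-z}{b-x}\,\Lambda_{(x,z,b)}.
\]
Both new triples have a smaller base, and both have $\{x,z\}$ as a leg. By induction on the base, $\Lambda_{(a,x,b)}$ is a combination of functions $\Lambda_\tau$ in which each $\tau$ is admissible and has a leg in $\mathcal E$, with nonnegative coefficients whose sum is at least $1$. We take for $r$ the restriction of $w$ to the triples which are not admissible, and we obtain $e$ by decomposing each of them in this way.
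\end{proof}

\begin{proof}[Proof of Proposition \ref{reg}]
For a family $f=(f_j)$ of functions on $S$, set
\[
R^j_{xy}(f)=\frac{|f_j(x)-f_j(y)|^2}{\lambda_j|x-y|},\qquad\mathcal E_s(f)=\Big\{\{x,y\}\ \Big|\ \max_jR^j_{xy}(f)\ge s\Big\}.
\]
Fix a choice of the weights of Lemma \ref{split} for each of the finitely many couples $(w_t,\mathcal E)$. Let $r[t,f]$ and $e[t,f]$ be the averages over $s\in[1,2]$ of the weights associated with $(w_t,\mathcal E_s(f))$. They are bounded. They are locally Lipschitz in $f$, because $\{s\mid\mathcal E_s(f)\neq\mathcal E_s(\hat f)\}$ has Lebesgue measure at most $\sum_{j,x,y}|R^j_{xy}(f)-R^j_{xy}(\hat f)|$. Let $G[t,f]$ be given by \eqref{gen} with the weight $w_t-r[t,f]+e[t,f]$. We solve backwards in time the system
\[
-\partial_tf_j(t,\cdot)=G[t,f(t,\cdot)]\,f_j(t,\cdot),
\]
in which the coordinate $f_j$ is restarted from $f_j(u-,\cdot)=\varphi_j$ at each positive point $u$ of $\pi_j$. The right-hand side is locally Lipschitz with linear growth, so the solution exists on $[0,1)$. Set $r_t=r[t,f(t,\cdot)]$, $e_t=e[t,f(t,\cdot)]$ and $\widetilde w=w-r+e$. Since $\Lambda_{\widetilde w_t}=\Lambda_{w_t}$, we obtain a scheme $(S,\rho,\widetilde w)$. The functions $f_j$ solve the backward equation of its chain, so they are the conditional expectations in (i).

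Let us prove (i). Fix $j$ and let $R(t)=\max_{x\ne y}R^j_{xy}(f(t,\cdot))$. Suppose that $R(t)\ge2$, and let $\{x,y\}$ attain the maximum. This pair belongs to $\mathcal E_s(f(t,\cdot))$ for all $s\in[1,2]$. Hence, if $\tau=(a,x,b)$ is charged by $\widetilde w_t$, then $y\notin(a,b)$ and $\tau(|\cdot-y|)=0$. Write $g=f_j(t,\cdot)$. The function $(g-g(y))^2-\lambda_jR(t)|\cdot-y|$ is nonpositive on $S$ and vanishes at $x$. By convexity of the square,
\[
2(g(x)-g(y))\,\tau g\le\tau\big((g-g(y))^2\big)\le\lambda_jR(t)\,\tau(|\cdot-y|)=0.
\]
Therefore $(g(x)-g(y))\,\partial_tf_j(t,x)\ge0$. The same holds with $x$ and $y$ exchanged, so $\partial_tR^j_{xy}\ge0$. On each interval of $\pi_j$, the function $R$ is Lipschitz, and at almost every time its derivative is that of any ratio attaining the maximum. Thus $R\vee2$ is nondecreasing on this interval. At its right end, the left limit of $R$ is at most $1$. Hence $R\le2$.

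Let us prove (ii). The forward and backward equations give, for almost every $t$,
\[
\frac d{dt}\rho_t\big(f_j(t,\cdot)^2\big)=\sum_\tau\widetilde w_t(\tau)\Big(\tau(f_j^2)-2f_j(t,x_\tau)\,\tau f_j\Big)=\lambda_j\sum_{\tau=(a,x,b)}\widetilde w_t(\tau)\big(R^j_{ax}+R^j_{xb}\big).
\]
We have $\widetilde w_t\ge e_t$, and each triple charged by $e_t$ has a leg on which some ratio $R^j$ is at least $1$. So
\[
|r_t|\le|e_t|\le\sum_j\frac1{\lambda_j}\frac d{dt}\rho_t\big(f_j(t,\cdot)^2\big).
\]
The integral of $\frac d{dt}\rho_t(f_j(t,\cdot)^2)$ over $[t^j_{i-1},t^j_i)$ is the expected conditional variance of $\varphi_j(Z_{t^j_i})$ given $Z_{t^j_{i-1}}$. It is at most $\E[(\varphi_j(Z_{t^j_i})-\varphi_j(Z_{t^j_{i-1}}))^2]$.
\end{proof}

\section{Mimicking by a strong Markov martingale}\label{sec:mimic}

\begin{thm}\label{mimic}
Let $\mu$ be a continuous peacock, $X\in\M(\mu)$ and $\eps>0$. There is a strong Markov martingale $Y\in\M(\mu)$ with the following properties.
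\begin{enumerate}[(i)]
\item $\E[V(Y)]\le\E[V(X)]+\eps$.
\item For every Borel function $\alpha:[0,1]\times\R\to\R_+$,
\[
\E\int_0^1\alpha(t,Y_{t-})\,d\langle Y^c\rangle_t=\E\int_0^1\alpha(t,X_{t-})\,d\langle X^c\rangle_t.
\]
\item Let $c:[0,1]\times\R^2\to\R_+$ be continuous, $1$-Lipschitz in its last variable, and such that $c(t,x,x)=0$ for all $(t,x)$. Then
\[
\E\sum_{0<t\le1}c(t,Y_{t-},Y_t)\le\E\sum_{0<t\le1}c(t,X_{t-},X_t)+\eps,
\]
and the same inequality holds with $X$ and $Y$ exchanged.
\end{enumerate}
\end{thm}

\begin{rk}
Consider the martingale optimal transport problem with all the marginals prescribed and the payoff $\int\alpha(t,X_{t-})\,d\langle X^c\rangle_t+\sum c(t,X_{t-},X_t)$, where $\alpha$ and $c$ are as above. By Theorem \ref{mimic}, neither its infimum nor its supremum changes when only strong Markov models are allowed.
\end{rk}

The rest of this section proves Theorem \ref{mimic}. We fix $\mu$, $X$ and $\eps$.

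\subsection{Discretisation}

We encode the continuous part and the jumps of $X$ in a single positive measure $K_X$ on $[0,1]\times\R^2$. For a function $g(t,x,z)$, let $c_g(t,x,y)=\int_x^y(y-z)g(t,x,z)\,dz$. We define
\begin{equation}\label{defK}
\int g\,dK_X=\E\Big[\frac12\int_0^1g(t,X_{t-},X_{t-})\,d\langle X^c\rangle_t+\sum_{0<t\le1}c_g(t,X_{t-},X_t)\Big].
\end{equation}
Let $\mathcal G$ be the space of continuous functions $g$ such that $g(t,x,z)/\psi''(z)$ is bounded. We write $\psi''K$ for the measure with density $\psi''(z)$ with respect to a measure $K$. By Lemma \ref{riemann} below, $\psi''K_X$ is finite and
\begin{equation}\label{defJ}
\forall g\in\mathcal G,\quad J_\pi(X,g):=\sum_i\E\big[c_g(t_{i-1},X_{t_{i-1}},X_{t_i})\big]\underset{|\pi|\to0}{\longrightarrow}\int g\,dK_X.
\end{equation}
For $g\in\mathcal G$, the function $c_g$ is continuous and bounded by a multiple of $|y-x|$. With a family of weights $w=(w_t)$, we associate the measure $K^w$ given by
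\[
\int g\,dK^w=\int_0^1\sum_\tau w_t(\tau)\int_\R g(t,x_\tau,z)\Lambda_\tau(z)\,dz\,dt.
\]

\begin{lemma}\label{disc}
There are schemes $(S_n,\rho^n,w^n)$, with $w^n$ piecewise constant, such that $\sup_tW_1(\rho^n_t,\mu_t)\to0$, the measures $\psi''K^{w^n}$ converge weakly to $\psi''K_X$, and $\limsup_n2\int_0^1|w^n_t|\,dt\le\E[V(X)]$.
\end{lemma}

\begin{proof}
Fix $n$ and an enumeration $(q_l)$ of the rationals. For $0\le k\le n$, let $M_k$ be the conditional expectation of $X_1$ given the events $\{X_{i/n}\le q_l\}$, $i\le k$, $l\le m$. Then $(M_k)$ is a martingale with finitely many values, and $M_k\to X_{k/n}$ in $L^1$ as $m\to\infty$. For the subdivision $\pi=\{k/n\}$, the map $g\mapsto J_\pi(X,g)$ is the integral against a positive measure $K_n$. Let $K'_n$ be the measure obtained when $X_{k/n}$ is replaced by $M_k$. As $m\to\infty$, $\psi''K'_n$ converges weakly to $\psi''K_n$. We choose $m$ so that their Prokhorov distance and $\sum_k\E|M_k-X_{k/n}|$ are both at most $1/n$.

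Let $S_n$ be the set of values of $(M_k)$, and let $\nu_k$ be the law of $M_k$. A law on $S_n$ with mean $x$ is a mixture of $\delta_x$ and of two-point laws with mean $x$. So there are weights $w^{(k)}$ such that, for all $x\in S_n$ and all $f$,
\[
\E\big[(f(M_k)-f(x))\1_{\{M_{k-1}=x\}}\big]=\sum_{\tau:\,x_\tau=x}w^{(k)}(\tau)\,\tau f.
\]
Taking $f=(\cdot-z)^+$ and summing over $x$ gives $\Lambda_{w^{(k)}}=C_{\nu_k}-C_{\nu_{k-1}}$. We let $(S_n,\rho^n,w^n)$ be the interpolated scheme. The first assertion follows from the uniform continuity of $\mu$ for $W_1$. Taking $f=c_g(t,x,\cdot)$ shows that $K^{w^n}$ is obtained from $K'_n$ by moving mass by at most $1/n$ in time and multiplying by a factor in $[1-1/n,1]$. With \eqref{defJ}, this gives the second assertion. Taking $f=|\cdot-x|$ gives $2|w^{(k)}|=\E|M_k-M_{k-1}|$, hence the third.
\end{proof}

\subsection{Construction of the mimicking martingale}

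We apply Proposition \ref{reg} to the powers of $\chi$. Since $|\chi|\le1$ and $0<\chi'\le1$,
\[
(\chi(y)-\chi(x))^2\le2|y-x|\quad\text{and}\quad(\chi(y)-\chi(x))^2\le2\big(\psi(y)-\psi(x)-\chi(x)(y-x)\big).
\]
Moreover $|\chi^k(y)-\chi^k(x)|\le k|\chi(y)-\chi(x)|$. So any martingale $Z$ with marginals $\rho^n$ satisfies
\begin{equation}\label{qv}
\sum_i\E\big[(\chi^k(Z_{t_i})-\chi^k(Z_{t_{i-1}}))^2\big]\le2k^2\rho_1^n(\psi).
\end{equation}
This bound does not depend on the subdivision. We may therefore choose the H\"older constants first and the subdivisions afterwards, which is essential for Lemma \ref{slow}. Let
\[
\lambda=1+\frac8\eps\sup_n\rho^n_1(\psi),\qquad\lambda_{k,l}=\lambda k^22^{k+l}\quad(k,l\ge1).
\]
Let $\omega(h)=\limsup_n\sup\E|Z_t-Z_s|$, where the supremum is over all $|t-s|\le h$ and all martingales $Z$ with marginals $\rho^n$. By Lemma \ref{compact}(i), $\omega(h)\to0$ as $h\to0$. For each $l\ge1$, we make three successive choices.
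\begin{enumerate}[(a)]
\item We take $\eta_l>0$ such that $3\sqrt{\lambda_{2,l}\,\eta_l}\le1/l$.
\item We take $p_l>0$ such that the open set
\[
O_l=\Big\{(t,x)\in[0,1]\times\R\ \Big|\ \int(\eta_l-|y-x|)^+\,\mu_t(dy)>p_l\Big\}
\]
satisfies $(\psi''K_X)(O_l^c\times\R)\le1/l$. This is possible because, by Lemma \ref{support}, $K_X$ is carried by $\Sigma\times\R$, where $\Sigma=\{(t,x)\mid x\in\operatorname{supp}\mu_t\}$.
\item We take a subdivision $\pi_l$, containing $\pi_{l-1}$ if $l>1$, such that $|\pi_l|\le1/l$ and $4\eta_l\,\omega(|\pi_l|)<p_l/l$.
\end{enumerate}
For each $n$, we apply Proposition \ref{reg} to $(S_n,\rho^n,w^n)$ with the data $(\pi_l,\lambda_{k,l},\chi^k)$, $1\le k,l\le n$. We obtain weights $r^n,e^n$, a chain $Z^n$ and functions $f^n_{k,l}$. By \eqref{qv} and the choice of $\lambda$,
\begin{equation}\label{bounds}
|f^n_{k,l}(t,x)-f^n_{k,l}(t,y)|^2\le2\lambda_{k,l}|x-y|,\qquad\int_0^1|r^n_t|\,dt\le\int_0^1|e^n_t|\,dt\le\frac\eps4.
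\end{equation}
By Lemma \ref{compact}(iii), the finite dimensional distributions of $Z^n$ converge along a subsequence to those of some $Y\in\M(\mu)$. From now on, $n$ runs along this subsequence. The variables $Z^n_1$ are uniformly integrable. Hence so are the variables $Z^n_\sigma$, for all $n$ and all stopping times $\sigma\le1$.

\subsection{The strong Markov property}

\begin{prop}\label{SM}
The martingale $Y$ is strong Markov.
\end{prop}

\begin{proof}
Fix $k,l$ and two consecutive points $s<u$ of $\pi_l$. For $t\in[s,u)$, we extend $f^n_{k,l}(t,\cdot)$ to $\R$ by
\[
f^n(t,x)=1\wedge\min_{y\in S_n}\Big(f^n_{k,l}(t,y)+\sqrt{2\lambda_{k,l}|x-y|}\Big).
\]
This preserves the H\"older bound in \eqref{bounds}. Let $f=\limsup_nf^n$, a bounded Borel function.

Let $(t,x)\in\Sigma$ with $t\in[s,u)$, and let $(t_n,x_n)\to(t,x)$ in $[s,u)\times\R$. For $\eta>0$, set $g(y)=(\eta-|y-x|)^+$. For large $n$, the H\"older bound gives
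\[
\bigg|f^n(t_n,x_n)-\frac{\E[g(Z^n_{t_n})\chi^k(Z^n_u)]}{\E[g(Z^n_{t_n})]}\bigg|\le\sqrt{4\lambda_{k,l}\,\eta}.
\]
Since $\E|Z^n_{t_n}-Z^n_t|\to0$ and $\mu_t(g)>0$, the quotient converges to $\E[g(Y_t)\chi^k(Y_u)]/\mu_t(g)$. As $\eta$ is arbitrary, $f^n(t_n,x_n)$ has a limit which does not depend on the sequence $(t_n,x_n)$. Thus
\begin{equation}\label{contconv}
f^n(t_n,x_n)\to f(t,x).
\end{equation}
By a diagonal argument, the restriction of $f$ to $\Sigma\cap([s,u)\times\R)$ is continuous.

Let $t\in[s,u)$, let $s_1,\dots,s_m\le t$, and let $\Phi$ be bounded and continuous. The Markov property of $Z^n$ gives
\[
\E\big[\Phi(Z^n_{s_1},\dots,Z^n_{s_m})\big(\chi^k(Z^n_u)-f^n(t,Z^n_t)\big)\big]=0.
\]
By \eqref{contconv} and the extended continuous mapping theorem, the same identity holds for $Y$ and $f$. So $f(t,Y_t)=\E[\chi^k(Y_u)\mid Y_v,\,v\le t]$. By Lemma \ref{support}, the process $(f(t,Y_t))_{t\in[s,u)}$ is almost surely right-continuous. It is therefore indistinguishable on $[s,u)$ from the c\`adl\`ag martingale $\E[\chi^k(Y_u)\mid\F_t]$. By optional stopping, for every stopping time $\sigma$,
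\begin{equation}\label{onestep}
\E[\chi^k(Y_u)\mid\F_\sigma]=f(\sigma,Y_\sigma)\quad\text{on }\{s\le\sigma<u\}.
\end{equation}

The existence of such an $f$, independent of $\sigma$, is preserved by linear combinations and by bounded pointwise limits. As $\chi$ is injective, the monotone class theorem extends \eqref{onestep} from the functions $\chi^k$ to all bounded Borel functions. In particular, the case $\sigma=s$ gives the Markov property between consecutive points of $\pi_l$.

Now let $\Psi(y)=\prod_jg_j(y_{t_j})$, where $t_j$ runs over $\pi_l$ and the $g_j$ are bounded and Borel. On $\{t_{i-1}\le\sigma<t_i\}$,
\[
\Psi(Y_{\sigma\vee\cdot})=\prod_{j<i}g_j(Y_\sigma)\prod_{j\ge i}g_j(Y_{t_j}).
\]
By successive conditioning, the conditional expectation of the second product given $\F_{t_i}$ is a function of $Y_{t_i}$. One more application of \eqref{onestep} gives \eqref{defSM} for this $\Psi$, the case $\sigma=1$ being trivial. The subdivisions $\pi_l$ are nested and their union is dense, so the monotone class theorem gives \eqref{defSM} for every $\Psi$.
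\end{proof}

\subsection{The continuous part and the jumps of the limit}

Several successive jumps of $Z^n$ could merge into a single jump of $Y$. The next lemma rules this out for the jumps inherited from $X$. Let $\xi^n$ be the random measure \eqref{xi} of the chain $Z^n$, whose weights are $w^n-r^n+e^n$. Let $\zeta^n\le\xi^n$ be given by the same formula, along the same chain, but with the weights $w^n-r^n$.

\begin{lemma}\label{slow}
For every $\beta>0$, with $\underline t$ referring to $\pi_l$,
\[
\lim_{l\to\infty}\limsup_{n\to\infty}\ \E\int\1_{\{|Z^n_t-Z^n_{\underline t}|>\beta\}}\psi''(z)\,\zeta^n(dt,dz)=0.
\]
\end{lemma}

\begin{proof}
We first show that, for fixed $l$ and large $n$, all $(t,x)\in\overline{O_l}$ with $t<1$ and $x\in S_n$ satisfy
\begin{equation}\label{slowEq}
\E\big[(\chi(Z^n_{\overline t})-\chi(x))^2\mid Z^n_t=x\big]\le6/l.
\end{equation}
For $k\in\{1,2\}$, let $d_k=f^n_{k,l}(t,\cdot)-\chi^k$. By \eqref{bounds} and (a), $|d_k(x)-d_k(y)|\le1/l$ when $|x-y|\le\eta_l$. As soon as $\sup_sW_1(\rho^n_s,\mu_s)\le p_l/2$, the definition of $O_l$ gives $\rho^n_t([x-\eta_l,x+\eta_l])\ge p_l/(2\eta_l)$. Averaging over this interval and using (c), we get for large $n$, uniformly in $(t,x)$,
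\[
|d_k(x)|\le\frac1l+\frac{2\eta_l}{p_l}\E|d_k(Z^n_t)|\le\frac1l+\frac{4\eta_l}{p_l}\E|Z^n_{\overline t}-Z^n_t|\le\frac2l.
\]
The left-hand side of \eqref{slowEq} equals $d_2(x)-2\chi(x)d_1(x)$, so \eqref{slowEq} follows.

We now split the integral of the statement in two. Since $w^n-r^n\le w^n$, the times such that $(t,Z^n_t)\notin O_l$ contribute at most $(\psi''K^{w^n})(O_l^c\times\R)$. The set $O_l^c$ is closed, so Lemma \ref{disc} and (b) bound the upper limit of this quantity by $1/l$.

It remains to consider the set of times $t$ such that $(t,Z^n_t)\in O_l$ and $|Z^n_t-Z^n_{\underline t}|>\beta$. In each interval $(t_{i-1},t_i)$ of $\pi_l$ which meets this set, take the infimum of the intersection. List these stopping times as $\sigma_1<\sigma_2<\cdots$, and let $\overline\sigma_m$ be the right end of the interval from which $\sigma_m$ comes. Set $\sigma_m=\overline\sigma_m=1$ once the list is exhausted. Let $B_t=\int_{[0,t]\times\R}\psi''\,d\xi^n$, which is the compensator of $\psi(Z^n)$. The contribution of the remaining times is at most $\sum_m\E[B_{\overline\sigma_m}-B_{\sigma_m}]$.

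For any integer $N$,
\[
\sum_{m>N}\E[B_{\overline\sigma_m}-B_{\sigma_m}]\le\E[B_1-B_{\sigma_{N+1}}]\le\E\big[\psi(Z^n_1)\1_{\{\sigma_{N+1}<1\}}\big].
\]
On $\{\sigma_{N+1}<1\}$, the path of $Z^n$ moves by at least $\beta$ on each of $N+1$ disjoint time intervals. By Doob's maximal and upcrossing inequalities, the probability of this event tends to $0$ as $N\to\infty$, uniformly in $n$ and $l$. By uniform integrability, so does the right-hand side.

For a fixed $m$, the convexity of $\psi$ and the martingale property give
\[
\E[B_{\overline\sigma_m}-B_{\sigma_m}]=\E\big[\psi(Z^n_{\overline\sigma_m})-\psi(Z^n_{\sigma_m})\big]\le\E\big[\big(\chi(Z^n_{\overline\sigma_m})-\chi(Z^n_{\sigma_m})\big)\big(Z^n_{\overline\sigma_m}-Z^n_{\sigma_m}\big)\big].
\]
On $\{\sigma_m<1\}$ we have $(\sigma_m,Z^n_{\sigma_m})\in\overline{O_l}$. By \eqref{slowEq} and the strong Markov property of the chain, the first factor has second moment at most $6/l$ for large $n$. It is also bounded by $2$, and the second factor is uniformly integrable. So each of the first $N$ terms vanishes when $n\to\infty$ and then $l\to\infty$. We conclude by letting $N\to\infty$.
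\end{proof}

\begin{proof}[Proof of Theorem \ref{mimic}]
We know that $Y\in\M(\mu)$ is strong Markov. By \eqref{varChain}, \eqref{bounds} and Lemma \ref{disc}, for each subdivision,
\[
\sum_i\E|Y_{t_i}-Y_{t_{i-1}}|\le\liminf_n\E[V(Z^n)]\le\E[V(X)]+\eps/2.
\]
Monotone convergence along $(\pi_l)$ gives (i). We will deduce (ii) and (iii) from the estimate
\begin{equation}\label{key}
\forall\theta\in C^1_c([0,1]\times\R^2),\quad\Big|\int\partial_z\theta\,dK_Y-\int\partial_z\theta\,dK_X\Big|\le\eps\|\theta\|_\infty.
\end{equation}

Let $g=\partial_z\theta$, which belongs to $\mathcal G$. Dynkin's formula on each interval of $\pi_l$ gives
\[
J_{\pi_l}(Z^n,g)=\E\int g(\underline t,Z^n_{\underline t},z)\,\xi^n(dt,dz).
\]
For every triple $\tau$ and every $(s,y)$, an integration by parts gives $|\int g(s,y,z)\Lambda_\tau(z)\,dz|\le2\|\theta\|_\infty$. Since $Z^n_t\sim\rho^n_t$, we deduce from \eqref{bounds} that
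\begin{align*}
\Big|J_{\pi_l}(Z^n,g)-\E\int g(\underline t,Z^n_{\underline t},z)\,\zeta^n(dt,dz)\Big|&\le2\|\theta\|_\infty\int_0^1|e^n_t|\,dt\le\frac\eps2\|\theta\|_\infty,\\
\Big|\int g\,dK^{w^n}-\E\int g(t,Z^n_t,z)\,\zeta^n(dt,dz)\Big|&\le2\|\theta\|_\infty\int_0^1|r^n_t|\,dt\le\frac\eps2\|\theta\|_\infty.
\end{align*}
The function $g/\psi''$ is bounded and uniformly continuous, and $\E\int\psi''\,d\zeta^n\le\rho^n_1(\psi)$. By Lemma \ref{slow}, the difference between the two expectations involving $\zeta^n$ vanishes when $n\to\infty$ and then $l\to\infty$. In the same limit, $\int g\,dK^{w^n}$ tends to $\int g\,dK_X$. Finally $J_{\pi_l}(Z^n,g)\to J_{\pi_l}(Y,g)$ by uniform integrability, and $J_{\pi_l}(Y,g)\to\int g\,dK_Y$ by Lemma \ref{riemann}. This proves \eqref{key}.

For (ii), take $\alpha\in C^1_c([0,1]\times\R)$ and $\vartheta\in C^1_c(\R)$ with $\vartheta'(0)=1$. Apply \eqref{key} to $\theta(t,x,z)=\alpha(t,x)\,\delta\,\vartheta((z-x)/\delta)$. As $\delta\to0$, we have $\|\theta\|_\infty\to0$, while $\partial_z\theta\to\alpha(t,x)\1_{\{z=x\}}$ boundedly and with supports in a fixed compact set. So the locally finite measures $K_X$ and $K_Y$ agree on $\{z=x\}$. The jump term in \eqref{defK} does not charge this set, and (ii) follows.

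For (iii), suppose first that $c$ is smooth, with compact support in $\{x\neq y\}$. Take $\theta(t,x,z)=\partial_yc(t,x,z)$. Then $g=\partial_z\theta$ vanishes on $\{z=x\}$ and $c_g=c$, so \eqref{key} is the desired conclusion. Since $\psi''K_X$ and $\psi''K_Y$ are finite, the expected number of jumps in a compact subset of $\{x\ne y\}$ is finite for both martingales. By mollification, the conclusion therefore holds without the smoothness assumption. A general $c$ satisfies $c\le|y-x|$, so it is the nondecreasing limit of the functions
\[
c\wedge(|y-x|-1/m)^+\wedge(m-|x|-|y|)^+.
\]
They are $1$-Lipschitz in $y$ and have compact support in $\{x\ne y\}$. We conclude by monotone convergence.
\end{proof}

\section{The path regularity allowed by the marginals}\label{sec:main}

\subsection{Main inequalities}

\begin{thm}\label{main}
Let $\mu$ be a continuous peacock.
\begin{enumerate}[(i)]
\item Every $X\in\M(\mu)$ satisfies $\E[V(X)]\ge L$, and $A_X(\delta)\ge H(\delta)$ for all $\delta>0$.
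\item For every $\eps>0$, there is a strong Markov martingale $Y\in\M(\mu)$ such that $\E[V(Y)]\le2L+\eps$, and $A_Y(\delta)\le H(4\delta)+\eps\delta$ for all $\delta>0$.
\end{enumerate}
The factor $2$ in (ii) cannot be lowered.
\end{thm}

\begin{cor}\label{cor}
Let $\mu$ be a continuous peacock and let $Y$ be given by Theorem \ref{main}(ii), for any $\eps>0$.
\begin{enumerate}[(i)]
\item Some c\`adl\`ag process with marginals $\mu$ has integrable variation iff $L<\infty$. In this case, $Y$ is such a process.
\end{enumerate}
Suppose moreover that $\mu_1\in\mathcal P_2(\R)$, and let $v=\int x^2\,(\mu_1-\mu_0)(dx)$.
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item The minimum of $\E[\langle X^c\rangle_1]$ over $\M(\mu)$ equals $2H(0+)$, and $Y$ attains it. So $\M(\mu)$ contains a purely discontinuous martingale iff $H(0+)=0$. All its elements are continuous iff $2H(0+)=v$.
\item Let $1<p<2$. There is an $X\in\M(\mu)$ with $X^c=0$ and $\E\sum_t|\Delta X_t|^p<\infty$ iff $\int_0^1H(\delta)\delta^{p-3}\,d\delta<\infty$. In this case, $Y$ is such a martingale.
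\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor}]
Any process $X$ with marginals $\mu$ satisfies $\E|X_t-X_s|\ge W_1(\mu_s,\mu_t)$, hence $\E[V(X)]\ge L$. This gives (i).

If $\mu_1\in\mathcal P_2(\R)$, every $X\in\M(\mu)$ satisfies $\E[\langle X^c\rangle_1+\sum_t(\Delta X_t)^2]=v$. Since $\phi_\delta(x)\le x^2/2$, we get $A_X\le v/2$ and, by dominated convergence, $2A_X(0+)=\E[\langle X^c\rangle_1]$. Letting $\delta\to0$ in Theorem \ref{main} gives (ii).

By scaling, $\int_0^\infty\phi_\delta(x)\delta^{p-3}\,d\delta=\kappa_p|x|^p$ with $0<\kappa_p<\infty$. Moreover $A_X$ is bounded, and $\delta^{p-3}$ is integrable at infinity but not at $0$. So $\int_0^1A_X(\delta)\delta^{p-3}\,d\delta$ is finite iff $X^c=0$ and $\E\sum_t|\Delta X_t|^p<\infty$. As $H\le v/2$ and $\int_0^1\delta^{p-2}\,d\delta<\infty$, Theorem \ref{main} gives (iii).
\end{proof}

Before proving Theorem \ref{main}, we record three properties of $h_\delta$. First, let $D\ge0$ be continuous and vanish at infinity, and let $\mathcal I_s$ be the set of connected components of $\{D>s\}$. For $s>0$, the set $\{D^\delta>s\}$ is obtained by removing a length $\delta/2$ at both ends of each component. Hence
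\begin{equation}\label{layer}
h_\delta(D)=\int_0^\infty\sum_{I\in\mathcal I_s}(|I|\wedge\delta)\,ds.
\end{equation}
Second, if $D$ is Lipschitz, then $D(z)-D^\delta(z)=\sup_{|y-z|<\delta/2}\int_y^zD'$. So two nonnegative Lipschitz functions satisfy
\begin{equation}\label{hLip}
h_\delta(\widetilde D)\le h_\delta(D)+\delta\int|\widetilde D'-D'|\,dz.
\end{equation}
Third, let $D=\int D_u\,m(du)$ be a locally integrable mixture of nonnegative functions, with $m$ $\sigma$-finite. Fubini's theorem gives $D^\delta\ge\int D_u^\delta\,m(du)$, so
\begin{equation}\label{subadd}
h_\delta(D)\le\int h_\delta(D_u)\,m(du).
\end{equation}

The upper bounds come from the next lemma. Its two overlapping triples play the role of the coupling between two-point laws on which the construction of \cite{JM} is based. In view of \eqref{varChain}, its bound on $|w|$ is the counterpart of \eqref{JM}.

\begin{lemma}\label{level}
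Let $S$ be a finite set whose consecutive points are at distance at most $\eta$. Let $\nu\le_{cx}\nu'$ be carried by $S$, and let $D=C_{\nu'}-C_\nu$. There is a weight $w$ such that $\Lambda_w=D$, $|w|\le W_1(\nu,\nu')$ and
\[
\forall\delta>0,\quad\sum_\tau w(\tau)\Big(\frac{\ell_\tau}2\wedge2\delta\Big)\le h_{4\delta}(D)+\eta\,W_1(\nu,\nu').
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{level}]
The function $D$ is nonnegative, piecewise affine with nodes in $S$, and zero outside $(\min S,\max S)$. Let $s>0$ and $I\in\mathcal I_s$. Then $I$ meets $S$. Let $x\le y$ be the extreme points of $I\cap S$, and let $a<x$ and $b>y$ be their neighbours in $S$. The piecewise affine interpolation on $S$ of $\1_{I}$ is
\[
\Theta_I=\Lambda_{(a,x,b)}\quad\text{if }x=y,\qquad\Theta_I=\Lambda_{(a,x,y)}+\Lambda_{(x,y,b)}\quad\text{if }x<y.
\]
The identity $D=\int_0^\infty\sum_{I\in\mathcal I_s}\Theta_I\,ds$ holds on $S$, hence on $\R$. It defines a weight $w$ with $\Lambda_w=D$. Each $I$ contributes at most two triples, whose bases are at most $|I|+2\eta$. The sum of $(\ell_\tau/2)\wedge2\delta$ over these triples is thus at most $(|I|\wedge4\delta)+2\eta$. We conclude with \eqref{layer} and the coarea formula, which reads $2\int_0^\infty\#\mathcal I_s\,ds=\int|D'|\,dz=W_1(\nu,\nu')$.
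\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $X\in\M(\mu)$. The bound $\E[V(X)]\ge L$ follows from the definition of $W_1$. Let $s<t$ and $D=C_{\mu_t}-C_{\mu_s}$. Let $N(dx,dy)$ be the expected number of jumps from $dx$ to $dy$ during $(s,t]$. Let $T_{x,y}(z)$ equal $|y-z|$ when $z$ lies between $x$ and $y$, and $0$ otherwise. By Lemma \ref{riemann}, $D(z)\,dz=K_X((s,t]\times\R\times dz)$. In view of \eqref{defK}, this means that almost everywhere
\[
D=D_0+\int T_{x,y}\,N(dx,dy),\quad\text{where }D_0\ge0\text{ and }\int D_0\,dz=\frac12\E[\langle X^c\rangle_t-\langle X^c\rangle_s].
\]
For $0<u<|y-x|$, the set $\{T_{x,y}>u\}$ is an interval of length $|y-x|-u$. The argument for \eqref{layer} gives $h_\delta(T_{x,y})=\phi_\delta(y-x)$. Moreover $h_\delta(D_0)\le\int D_0\,dz$. By \eqref{subadd},
\[
h_\delta(D)\le\E\Big[\frac12\big(\langle X^c\rangle_t-\langle X^c\rangle_s\big)+\sum_{s<u\le t}\phi_\delta(\Delta X_u)\Big].
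\]
Summing over a subdivision proves (i).

Let us prove (ii). Fix $n$. By Strassen's theorem \cite{Strassen}, the measures $(\mu_{k/n})_{0\le k\le n}$ are the marginals of a discrete time martingale. Conditioning on finite $\sigma$-fields as in the proof of Lemma \ref{disc}, we find finitely supported measures $\nu_0\le_{cx}\dots\le_{cx}\nu_n$ such that $\sum_kW_1(\nu_k,\mu_{k/n})\le1/n$. Take $\eta>0$ with $\eta\sum_kW_1(\nu_{k-1},\nu_k)\le1/n$. Take a finite set $S$ which contains the supports and whose consecutive points are at distance at most $\eta$. Lemma \ref{level} gives a weight for each couple $(\nu_{k-1},\nu_k)$. Let $(S,\rho,w)$ be the interpolated scheme and $Z^n$ its chain. By \eqref{varChain},
\[
\E[V(Z^n)]\le2\sum_kW_1(\nu_{k-1},\nu_k)\le2L+4/n.
\]
We have $\phi_\delta''=\1_{(-\delta,\delta)}$, and the integral of $\Lambda_\tau$ over an interval of length $2\delta$ is at most $(\ell_\tau/2)\wedge2\delta$. So for any subdivision $\pi$, Dynkin's formula, Lemma \ref{level} and \eqref{hLip} give
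\begin{align*}
\sum_i\E\big[\phi_\delta(Z^n_{t_i}-Z^n_{t_{i-1}})\big]&=\E\int\1_{\{|z-Z^n_{\underline t}|<\delta\}}\,\xi(dt,dz)\\
&\le\int_0^1\sum_\tau w_t(\tau)\Big(\frac{\ell_\tau}2\wedge2\delta\Big)dt\le H(4\delta)+\frac{8\delta+1}n.
\end{align*}
By Lemma \ref{compact}(iii), a subsequence of $(Z^n)$ converges in finite dimensional distributions to some $X\in\M(\mu)$. By Fatou's lemma, $\E[V(X)]\le2L$, and $\sum_i\E[\phi_\delta(X_{t_i}-X_{t_{i-1}})]\le H(4\delta)$ for all $\pi$ and $\delta$.

If $g$ is continuous with compact support and $0\le g\le\1_{\{|z-x|<\delta\}}$, then $c_g(t,x,y)\le\phi_\delta(y-x)$. So $\int g\,dK_X\le H(4\delta)$ by Lemma \ref{riemann}. Taking the supremum over $g$, we obtain
\[
A_X(\delta)=K_X(\{|z-x|<\delta\})\le H(4\delta).
\]
We now apply Theorem \ref{mimic} to $X$. Its three assertions, with $\alpha=1$ and $c(t,x,y)=\phi_\delta(y-x)/\delta$, give (ii).

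For the sharpness, we use the two-point laws of \cite{JM}. Let $\mu_t=\frac12(\delta_{-1-t}+\delta_{1+t})$, so that $L=1$. For $s<t$, there is only one martingale coupling between $\mu_s$ and $\mu_t$, and it gives $\E|X_t-X_s|=(t-s)\big(1+\frac{1+s}{1+t}\big)$. Summing over finer and finer subdivisions, we get $\E[V(X)]\ge2$ for every $X\in\M(\mu)$.
\end{proof}

\subsection{An explicit formula and examples}

For a locally integrable $D\ge0$, let $D_*=\lim_{\delta\downarrow0}D^\delta$. This is the largest lower semicontinuous function which is almost everywhere at most $D$.

\begin{prop}\label{formula}
Let $\mu$ be a continuous peacock with $\mu_1\in\mathcal P_2(\R)$. Suppose that $C_{\mu_t}-C_{\mu_0}=\int_0^ta_s\,ds$ in $L^1(\R)$ for all $t$, where $(s,z)\mapsto a_s(z)$ is nonnegative and integrable. Then $H(\delta)=\int_0^1h_\delta(a_t)\,dt$, and
\[
\min_{X\in\M(\mu)}\E[\langle X^c\rangle_1]=2\int_0^1\int_\R\big(a_t-(a_t)_*\big)(z)\,dz\,dt.
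\]
\end{prop}

\begin{proof}
The inequality $H(\delta)\le\int_0^1h_\delta(a_t)\,dt$ follows from \eqref{subadd}. If $D_n\to D$ almost everywhere, then $\limsup_nD_n^\delta\le D^\delta$. By Fatou's lemma, $h_\delta$ is therefore lower semicontinuous on the nonnegative functions of $L^1(\R)$. Let $a^n_t$ be the average of $(a_s)$ over the dyadic interval of length $2^{-n}$ which contains $t$. For almost every $t$, $a^n_t\to a_t$ in $L^1(\R)$. Since $h_\delta$ is positively homogeneous,
\[
H(\delta)\ge\liminf_n\int_0^1h_\delta(a^n_t)\,dt\ge\int_0^1h_\delta(a_t)\,dt.
\]
The second formula follows from Corollary \ref{cor}(ii) by dominated convergence.
\end{proof}

\begin{example}\label{ex}
By \cite{HP}, there is a continuous path $\gamma:[0,1]\to\R$ whose occupation measures $\int_0^t\delta_{\gamma_s}\,ds$ have densities $o_t\in C^\infty(\R)$, with all space derivatives bounded and continuous in $(t,z)$. Let $q\ge0$ be bounded, measurable and compactly supported. For $\eta>0$ small enough,
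\[
\mu_t(dz)=\Big(\frac{e^{-z^2/2}}{\sqrt{2\pi}}+\eta\,(q*o_t)''(z)\Big)dz
\]
is a probability measure with a smooth positive density. We have $C_{\mu_t}-C_{\mu_0}=\eta\,q*o_t=\eta\int_0^tq(\cdot-\gamma_s)\,ds$. So $\mu$ is a continuous peacock, with $v=2\eta\int q\,dz$ and, by Proposition \ref{formula}, $H(\delta)=\eta\,h_\delta(q)$.

Suppose first that $q$ is the indicator function of a compact set with empty interior and positive Lebesgue measure. Then $q^\delta=0$, so $2H(0+)=v>0$. Every martingale with these marginals is continuous.

Now let $p_0\in(1,2)$, and let $q$ be the indicator function of a bounded union of intervals of lengths $l_i=i^{-1/(p_0-1)}$, $i\ge1$, placed in a row and separated by gaps. Then $H(\delta)=\eta\sum_i(l_i\wedge\delta)$. For $p\in(1,2)$, the integral in Corollary \ref{cor}(iii) is finite iff $\sum_il_i^{p-1}<\infty$, that is iff $p>p_0$. So each $p_0\in(1,2)$ occurs as the critical exponent of jump activity imposed by a family of marginals.
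\end{example}

\section{Appendix}\label{sec:app}

The following facts are essentially known; see in particular \cite{Lowther} for the compactness statement and for the use of the set $\Sigma$. We include their proofs. In all of them, $\mu$ is a continuous peacock.

\begin{lemma}\label{compact}
\begin{enumerate}[(i)]
\item Let $(U_n,U'_n)$ be one-step martingales such that the laws of $U_n$ and $U'_n$ have the same limit for $W_1$. Then $\E|U'_n-U_n|\to0$.
\item If $X\in\M(\mu)$ and $t\in(0,1]$, then $X_t=X_{t-}$ almost surely.
\item Let $Z^n$ be martingales such that the law of $Z^n_t$ converges to $\mu_t$ for $W_1$, uniformly in $t$. Then a subsequence converges in finite dimensional distributions to an element of $\M(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By uniform integrability, any limit in law $(U,U')$ of a subsequence of $(U_n,U'_n)$ is a martingale with $\E[\psi(U)]=\E[\psi(U')]$. Since $\psi$ is strictly convex, $U=U'$. This gives (i). We get (ii) by applying (i) to $(X_s,X_t)$ with $s\uparrow t$.

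For (iii), we extract a subsequence along which the restrictions of $Z^n$ to the rational times converge in law. The limit is a martingale with marginals $\mu_q$. Its right limits define an element $Y$ of $\M(\mu)$, which agrees with it at the rational times by (i). By (i) again, $\limsup_n\E|Z^n_q-Z^n_t|$ and $\E|Y_q-Y_t|$ tend to $0$ as $q\to t$. So the convergence extends to all finite sets of times.
\end{proof}

\begin{lemma}\label{support}
Let $X\in\M(\mu)$ and $\Sigma=\{(t,x)\mid x\in\operatorname{supp}\mu_t\}$. Almost surely, $(t,X_t)\in\Sigma$ and $(t,X_{t-})\in\Sigma$ for all $t\in[0,1]$, where $X_{0-}=X_0$.
\end{lemma}

\begin{proof}
Let $I$ be an open interval with rational ends, and let $T=\{t\mid\mu_t(I)=0\}$. At most countably many points of $T$ are isolated in $T$ from the left or from the right. Let $T_0$ be a countable dense subset of $T$ which contains them. Almost surely, $X_s=X_{s-}\notin I$ for all $s\in T_0$. Any other $t\in T$ is a limit of points of $T_0$ from both sides, so $X_t\notin I$ and $X_{t-}\notin I$. It remains to let $I$ vary.
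\end{proof}

\begin{lemma}\label{riemann}
Let $X\in\M(\mu)$. Then $\psi''K_X$ has mass $\mu_1(\psi)-\mu_0(\psi)$, and \eqref{defJ} holds. Moreover, for $s<t$,
\[
K_X((s,t]\times\R\times dz)=(C_{\mu_t}-C_{\mu_s})(z)\,dz.
\]
\end{lemma}

\begin{proof}
By It\^o's formula, $\psi(X)$ is the sum of a local martingale and of a nondecreasing process $B$ with $B_0=0$ and $\E[B_1]=\int\psi''\,dK_X$. Since $\psi(X)$ is of class (D), localisation gives $\E[B_1]=\mu_1(\psi)-\mu_0(\psi)$.

Let $g\in\mathcal G$. On $[t_{i-1},t_i]$, we apply It\^o's formula to the function $y\mapsto c_g(t_{i-1},X_{t_{i-1}},y)$. Its Lipschitz constant is bounded by a deterministic number, and its second derivative is $g(t_{i-1},X_{t_{i-1}},\cdot)$. The variation of the second order and jump terms is at most a multiple of $B_1$. So the local martingale term is of class (D) and has mean zero. Therefore $J_\pi(X,g)$ equals the right-hand side of \eqref{defK} with $g(t,X_{t-},\cdot)$ replaced by $g(\underline t,X_{\underline t},\cdot)$. As $|\pi|\to0$, $(\underline t,X_{\underline t})\to(t,X_{t-})$ for every $t>0$, and \eqref{defJ} follows by dominated convergence.

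Finally, let $g\in C_c(\R)$ depend on $z$ only, and let $f(y)=\int(y-z)^+g(z)\,dz$. The same argument on $[s,t]$ shows that $\int_{(s,t]\times\R^2}g\,dK_X=\mu_t(f)-\mu_s(f)=\int g\,(C_{\mu_t}-C_{\mu_s})\,dz$.
\end{proof}

\end{document}
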